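# Uniform-in-Time Accuracy of Approximated Gaussian Process Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact simulation of a Gaussian process dynamical model requires conditioning on the whole simulated past. Keeping only the last $m$ transitions gives a Markovian model with constant cost per step. This model is exact until its memory is full. Afterwards it is driven by its own approximate output, and it has been unclear whether the errors accumulate. We prove that they do not for uniformly mixing closed loops with process noise. Every block of $m+1$ consecutive transitions, however late it starts, has nearly the law of the exact model. For the squared exponential kernel, the Kullback–Leibler divergence is $O(m^{-2})$ up to logarithmic factors, uniformly in time, and this order is optimal. Without process noise, the memory degenerates almost surely, and the long-run error can stay bounded away from zero for all memory lengths.

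## I. Introduction

Controllers are often assessed by long simulations of a learned model. If the model is a Gaussian process (GP), such a simulation must respect that the same unknown function acts at every step. Treating successive evaluations as independent can distort the predicted uncertainty considerably [3], [4]. The exact Gaussian process state space model (GP-SSM) therefore conditions each prediction on all earlier transitions [2], [3]. It is not Markovian, and its cost per step grows without bound.

Beckers and Hirche [1] proposed the Gaussian process approximated state space model (GP-ASSM), which remembers only the last $m$ transitions. They computed its one-step error for a given history and observed that this error vanishes up to time $m$. The approximation is useful only after that time, when the history is itself produced by the approximation.

Other results do not cover this regime. Long-run laws have been studied when the GP is redrawn independently at each step, that is, for $m=0$ [5], [6]. Sampling-based methods fix one function per trajectory and thus avoid forgetting [3], [7], [8]. Guarantees for short-memory prediction assume that the memory is filled by the true process [9]. For exchangeable observations, sampling from a posterior predictive yields a stationary chain with exact marginals, as in the constructions of [10]. Transitions of a dynamical system are not exchangeable, because each output determines where the function is evaluated next. To our knowledge, no bound on the error of the GP-ASSM over an unbounded horizon is available.

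**Contributions:** Let $\nu$ and $\rho$ be the laws of the GP-ASSM and the GP-SSM with process noise. Under a mixing assumption, Theorem 1 shows that
$$\sup_{t\ge0}\ \mathrm{KL}\big(\nu_{[t,t+m]}\,\|\,\rho_{[t,t+m]}\big)\le C\Big(\frac{D_m^2\log m}{m}\Big)^2 .$$
Here $D_m$ is an effective dimension, which is polylogarithmic for the squared exponential kernel. Theorem 2 gives a lower bound of order $m^{-2}$. As a consequence of Theorem 1, a single run of the GP-ASSM approximates the posterior expectation of a long-run cost. Theorem 3 shows that the noise-free model, which is the one treated in [1], degenerates almost surely.

**Notation:** Intervals $[s,t]$ consist of integers, and $\nu_J,\rho_J$ denote marginals on an interval $J$. We write KL for the Kullback–Leibler divergence and TV for the total variation distance. The positive constants $c,C$ may change from line to line.

Section II introduces the models, Section III bounds the approximation error, and Section IV treats the noise-free case. Two case studies and a discussion follow.

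## II. Preliminaries and Definitions

### A. Gaussian Process Dynamical Models

Consider a closed loop with states in a Borel set $\mathcal X\subseteq\mathbb R^n$, a measurable state feedback and process noise of standard deviation $\sigma>0$. After conditioning on the training data and inserting the feedback, the transition map has a mean $h$ and $n$ independent components with kernel $\sigma^2k$. We assume $k(x,x)\le k_{\max}$, measurable sample paths, and a separable reproducing kernel Hilbert space $\mathcal H$.

For a given $x_0$, the GP-SSM is
$$y_t=f(x_t)+w_t,\qquad x_{t+1}\sim R(\cdot\mid x_t,y_t),\tag{1}$$
with $f_i\sim\mathcal{GP}(0,k)$ and independent $w_t\sim\mathcal N(0,I)$. The known rule $R$ turns the unconstrained successor $h(x_t)+\sigma y_t$ into a state in $\mathcal X$. We call $\xi_t=(x_t,y_t)$ a transition, and $\rho$ is the law of (1).

Let $\Pi_J$ be the GP regression posterior of $f$ for the data $\xi_J=(\xi_i)_{i\in J}$ with unit noise.

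**Definition 1** (after [1])**.** The GP-ASSM with memory length $m$ replaces $f$ in step $t$ of (1) by a fresh draw $g_t\sim\Pi_{W_t}$, where $W_t=[t-m,t-1]\cap[0,\infty)$. Its law is $\nu$.

Only the Gaussian vector $y_t$ has to be sampled. By construction, $\nu_{[0,m]}=\rho_{[0,m]}$.

### B. Mixing and Effective Dimension

**Assumption 1.** There are a probability measure $\lambda$ on $\mathcal X$ and $B\ge2$ with the following property. For all $x\in\mathcal X$ and $a\in\mathbb R^n$, if $y\sim\mathcal N(a,I)$ and $x'\sim R(\cdot\mid x,y)$, then $x'$ has a $\lambda$-density $p(x'\mid x,a)\in[1/B,B]$.

**Example 1.** Let $\mathcal X$ be a box with uniform measure $\lambda$. A successor outside the box may be wrapped around, as for angles, or reflected. It may also be replaced by a uniform restart, as in episodic simulation. Each rule satisfies Assumption 1, with $B$ depending only on the box and $\sigma$. For restarts, the lower bound holds because the exit probability is bounded below uniformly in $a$.

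With $\|\cdot\|_\lambda$ the norm of $L^2(\lambda)$, define
$$\|v\|_m^2=\|v\|_{\mathcal H}^2+m\|v\|_\lambda^2,\qquad D_m=\max\Big\{1,\ m\sup_{\|v\|_m\le1}\|v\|_\infty^2\Big\}.$$
For vector-valued functions, squared Hilbert norms are summed over the components. Conditioning on training data increases the norm of $\mathcal H$, so it cannot increase $D_m$.

**Example 2.** Consider a box and a linear feedback. For the squared exponential kernel, directional derivatives of order $q$ are bounded by $C^q\sqrt{q!}\,\|v\|_{\mathcal H}$. Hence a Taylor polynomial $P$ of degree $q=O(\log m)$ approximates $v$ within $\|v\|_{\mathcal H}/m$. The Legendre expansion gives $\|P\|_\infty\le(q+1)^n\|P\|_\lambda$, so $D_m=O(\log^{2n}m)$.

For a Matérn kernel whose space has Sobolev order $\beta>n/2$, the Gagliardo–Nirenberg inequality gives $D_m=O(m^{n/(2\beta)})$.

### C. Standard Inequalities

We use the following facts.

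**(F1)** The Donsker–Varadhan inequality reads $\mathrm E_\gamma\phi\le \mathrm{KL}(\gamma\|\mu)+\log\mathrm E_\mu e^\phi$. If $\mathrm E_\mu e^{uY}\le Ce^{C\beta u^2}$ for all real $u$, then centering $Y$ and optimizing over $u$ gives
$$(\mathrm E_\gamma Y-\mathrm E_\mu Y)^2\le C'\beta\,\mathrm{KL}(\gamma\|\mu).$$

**(F2)** A law $\mu$ on a Euclidean space satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\gamma\|\mu)\le\alpha\,\mathrm E_\gamma\|\nabla\log\frac{d\gamma}{d\mu}\|^2$ for all $\gamma$. A Gaussian law with precision at least $cI$ satisfies $\mathrm{LSI}(1/(2c))$ [11]. Reweighting by a function with values in $[1/B,B]$ multiplies $\alpha$ by at most $B^2$ [12]. Moreover, $\mathrm{LSI}(\alpha)$ implies the Wasserstein bound $\mathcal W_2^2(\gamma,\mu)\le4\alpha\,\mathrm{KL}(\gamma\|\mu)$ [13].

**(F3)** A sum of $j$ martingale differences in a Hilbert space, each of norm at most $b$, has norm above $u$ with probability at most $2e^{-u^2/(2jb^2)}$ [14].

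## III. Approximation Error

Assumption 1 holds throughout this section. Up to and including Theorem 1, constants depend only on $n$, $B$ and $k_{\max}$. For $m\ge2$, put $D=D_m$ and
$$\kappa=\frac Dm,\quad L=\lceil102BD\log m\rceil,\quad \eta=\frac Lm,\quad\varepsilon=L\kappa,\quad\theta=1-\frac1B .$$
Then $1/m\le\kappa\le\eta\le\varepsilon$, $\kappa\eta=\varepsilon/m$ and $\theta^L\le m^{-100}$. We assume that $\varepsilon$ is below a small constant.

We first take $\mathcal H$ to be finite dimensional and remove this restriction in the proof of Theorem 1. The only property of $D$ that we use, besides $D\ge1$, is $\|v\|_\infty^2\le\kappa\|v\|_m^2$. Unless stated otherwise, gradients in $f$ and their norms refer to $\|\cdot\|_m$.

### A. Auxiliary Results

Let $p_l^f(\zeta,x)$ be the $l$-step transition density of the state for fixed $f$. By convention, $p_0^f=1$.

**Lemma 1.** For $s\ge l\ge1$,
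$$\frac1B\le p_l^f\le B,\qquad\Big|\log\frac{p_l^f(\zeta,x)}{p_s^f(\zeta',x)}\Big|\le C\theta^l,\qquad|\partial_v\log p_l^f|\le C\|v\|_\infty .$$

*Proof.* The first two claims follow from Assumption 1, under which each step contracts total variation by the factor $\theta$.

Disintegrate the law of $(y,x')$ at $a=0$. This gives a version
$$p(x'\mid x,a)=\int e^{\langle a,y\rangle-|a|^2/2}\,\Lambda(dy\mid x,x')$$
with a finite kernel $\Lambda$. For almost every $x'$, its bounds hold for all rational $a$ and hence for all $a$. On the remaining null set, we redefine $\Lambda$ as $\mathcal N(0,I)$. Given $x'$, the noise $w=y-a$ satisfies
$$\mathrm E\,e^{\langle u,w\rangle}=e^{|u|^2/2}\,\frac{p(x'\mid x,a+u)}{p(x'\mid x,a)}\le B^2e^{|u|^2/2}.\tag2$$
Thus the first two derivatives of $\log p$ in $a$ are bounded.

Now differentiate $p_l^f$ by the product rule. Differentiating step $i$ gives a signed density with integral zero and size at most $C\|v\|_\infty$. The remaining steps reduce it to $C\theta^{l-i}\|v\|_\infty$. Summing over $i$ proves the last claim. ∎

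Let $\rho^{r,\zeta}$ be the exact model started at time $r$ in state $\zeta$, so that $\rho=\rho^{0,x_0}$. For $J=[s,t]$ with $s\ge r$, Bayes' rule gives
$$\rho^{r,\zeta}(df\mid\xi_J)\ \propto\ p^f_{s-r}(\zeta,x_s)\,\Pi_J(df).\tag3$$
The GP-ASSM omits the first factor. It ignores what the location of its oldest stored state reveals about $f$.

Put $Q_J(v)=\sum_{i\in J}|v(x_i)|^2$. We call an interval $J$

- *rich* if $\|v\|_{\mathcal H}^2+Q_J(v)\ge\|v\|_m^2/(8B)$ for all $v$;
- *thin* if $Q_J(v)\le6B\eta\|v\|_m^2$ for all $v$.

The precision form of $\Pi_J$ is $\|v\|_{\mathcal H}^2+Q_J(v)$. By (F2), the law (3) therefore satisfies $\mathrm{LSI}(C)$ whenever $J$ is rich.

For an interval $A\subset[r,\infty)$ directly before or after $J$, write $\rho_f$ for the law of $\xi_A$ given $(f,\xi_J)$ under $\rho^{r,\zeta}$.

**Lemma 2.** Under $\nu$, an interval $J\subset[1,\infty)$ with $m/4\le|J|\le m$ is rich with probability at least $1-m^{-100}$. An interval $A$ with $|A|\le2L$ is thin with probability at least $1-Cm^{-100}$, both under $\nu$ and under every $\rho_f$.

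*Proof.* It suffices to consider scalar $v$. Write $v(x)=\langle v,\phi_x\rangle_m$ and $\Sigma=\int\phi_x\otimes\phi_x\,d\lambda$. Then $\|\phi_x\|_m^2\le\kappa$, $\|\Sigma\|\le1/m$ and $\operatorname{tr}\Sigma\le\kappa$. Given the earlier states, $x_i$ has a density in $[1/B,B]$. So the conditional mean of $P_i=\phi_{x_i}\otimes\phi_{x_i}$ lies between $\Sigma/B$ and $B\Sigma$.

By (F3) in the Hilbert–Schmidt norm,
$$\Pr\Big(\Big\|\sum_{i\in J}(P_i-\mathrm E_{i-1}P_i)\Big\|>u\Big)\le2e^{-u^2m/(8D^2)}.\tag4$$
Take $u=1/(8B)$. The first claim follows because $D^2\log m/m\le\varepsilon$ is small.

For the second claim, we use the trace method of [15]. The first state of $A$ contributes at most $\kappa\|v\|_m^2$ to $Q_A(v)$. Let $\Gamma_j$ be the sum of $P_i/\kappa$ over the next $j$ states, and let $\tau_j=\mathrm E\operatorname{tr}(e^{\Gamma_j}-I)$. The Golden–Thompson inequality and $e^{P_i/\kappa}\preceq I+2P_i/\kappa$ give
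$$\tau_{j+1}\le(1+2B/D)\tau_j+2B .$$
Hence $\tau_j\le De^{4BL/D}$ for $j\le2L$. By Markov's inequality, $\|\Gamma_j\|>5BL/D$ has probability at most $2De^{-BL/D}\le m^{-100}$.

This argument applies under $\nu$ and for fixed $f$. If $A$ precedes $J$, conditioning on $\xi_J$ multiplies the law of the states in $A$ by a density at most $B^2$. ∎

The next lemma allows us to discard the exceptional events.

**Lemma 3.** Let $\ell_J=\log(d\nu_J/d\rho_J)$ with $|J|\le m+1$. In the norm of $L^2(\nu)$,
$$\|\ell_J\|_2\le Cm^4,\qquad\Big\|\sum_{i\in W_t}|y_i-g_t(x_i)|^2\Big\|_2\le Cm^3 .$$

*Proof.* Equip finite sequences with the squared norm $\sum_{i,j}(k(x_i,x_j)+\delta_{ij})\langle\alpha_i,\alpha_j\rangle$. Let $\alpha^t=(K_{W_t}+I)^{-1}y_{W_t}$, extended by zero, where $K_{W_t}$ is the Gram matrix. Put $N_t=\|\alpha^t\|^2$.

Removing a data point projects this sequence orthogonally. Adding $\xi_t$ adds an orthogonal vector of length $|Z_t|$, where the standardized innovations $Z_t$ are independent $\mathcal N(0,I)$.

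Over the next $m$ steps from $t\ge m$, let $Z$ and $Y$ be the sums of the squared lengths added and removed. Then $N_{t+m}=N_t+Z-Y$. Since $\alpha^t$ and $\alpha^{t+m}$ have disjoint supports,
$$\frac{N_t}{1+mk_{\max}}\le\sum_i|\alpha_i^t|^2\le\|\alpha^{t+m}-\alpha^t\|^2\le2m(Z+Y).$$
Consequently,
$$N_{t+m}\le(1-c/m^2)N_t+2Z.\tag5$$
For $t\le m$, we have $N_t=\sum_{i<t}|Z_i|^2$. Thus $\sup_t\|N_t\|_2\le Cm^3$.

Given the memory, $y_i-g_t(x_i)$ is Gaussian with mean $\alpha_i^t$ and bounded variance. This proves the second claim.

For the first, we may assume that $J$ starts at $s\ge1$. Consider the measure $\lambda(dx_s)\prod dy_i\prod R(dx_{i+1}\mid\xi_i)$. With respect to it, $\nu_J$ has density at most $B$. By Jensen's inequality, $\rho_J$ has density at least $B^{-1}\exp(-Cm-\frac12\sum_J|y_i|^2)$. Since $\sum_{W_t}|y_i|^2\le(1+mk_{\max})N_t$ and two memories cover $J$, the positive part of $\ell_J$ has norm at most $Cm^4$. The negative part satisfies $\nu(\ell_J<-u)\le e^{-u}$. ∎

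Let $S_f(\xi_A)$ be the score of $\rho_f$, that is, the gradient in $f$ of its log-density.

**Lemma 4.** If $|A|\le2L$, then for every $f$ and every law $\gamma$ of $\xi_A$,
$$\big\|\mathrm E_\gamma[S_f\mathbf 1_{A\text{ thin}}]\big\|^2\le C\eta\,\mathrm{KL}(\gamma\|\rho_f)+Cm^{-100}.$$

*Proof.* Fix $v$ with $\|v\|_m=1$. Then
$$\langle S_f,v\rangle_m=Y+b,\qquad Y=\sum_{i\in A}\langle v(x_i),y_i-f(x_i)\rangle .\tag6$$
If $A$ follows $J$, then $b=0$. If $A=[a,s-1]$ precedes $J$, then
$$b=\partial_v\log p_{a-r}^f(\zeta,x_a)-\partial_v\log p^f_{s-r}(\zeta,x_s).$$
By Lemma 1, $|b|\le C\sqrt\kappa$.

Next, $\mathrm E_{\rho_f}\exp(uY-u^2Q_A(v)/2)\le B^2$. Indeed, this expectation is $1$ if $A$ follows $J$. Otherwise it is the ratio of the densities of $x_s$ when $f+uv$ and $f$ are used on $A$.

Hence $\langle S_f,v\rangle_m\mathbf 1_{A\text{ thin}}$ satisfies the hypothesis of (F1) with $\beta=\eta$. Since always $Q_A(v)\le2\varepsilon\le2$, the untruncated score has a bounded second moment. It has mean zero, so by Lemma 2 the truncated score has mean $O(m^{-50})$. Apply (F1) and maximize over $v$. ∎

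The last tool is a hypercontractive estimate in the spirit of [16], turned into an entropy inequality by the duality of [17]. Related entropy factorizations are studied in [18].

**Lemma 5.** Let $f\sim\mu$ satisfy $\mathrm{LSI}(\alpha)$. Let $U,V$ be conditionally independent given $f$, with joint law $P$ and with positive conditional densities that may be differentiated in $f$ under the integral. Suppose that there are sets $\mathcal U,\mathcal V$ such that each of the two conditional laws $P_f$ and its score satisfy
$$\|\mathrm E_\gamma S_f\|^2\le\beta\,\mathrm{KL}(\gamma\|P_f)+\delta$$
for all $f$ and all $\gamma$ supported on the respective set. Put $r=2\alpha\beta/(1+2\alpha\beta)$. Then every law $P'$ on $\mathcal U\times\mathcal V$ satisfies
$$\mathrm{KL}(P'_U\|P_U)+\mathrm{KL}(P'_V\|P_V)\le(1+r)\,\mathrm{KL}(P'\|P)+4\alpha\delta .$$

*Proof.* Let $g\ge0$ be bounded, nonzero and supported on $\mathcal U$. Put $\psi(f)=\mathrm E[g(U)\mid f]$, $\gamma_f=gP_f/\psi$ and $q=1+r$. Then $\nabla\log\psi=\mathrm E_{\gamma_f}S_f$. By Jensen's inequality,
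$$\log\mathrm E[g^q\mid f]\ge q\log\psi+r\,\mathrm{KL}(\gamma_f\|P_f)\ge q\log\psi+\frac r\beta\big(\|\nabla\log\psi\|^2-\delta\big).$$

Let $\mu_2=\psi^2\mu/\|\psi\|_2^2$ and $K=\mathrm{KL}(\mu_2\|\mu)$. Then $\mathrm E_{\mu_2}\log\psi=K/2+\log\|\psi\|_2$, and the LSI gives $K\le4\alpha\mathrm E_{\mu_2}\|\nabla\log\psi\|^2$. By (F1),
$$\log\mathrm Eg^q\ge q\log\|\psi\|_2+K\Big(\frac q2-1+\frac r{4\alpha\beta}\Big)-\frac{r\delta}\beta\ge q\log\|\psi\|_2-2\alpha\delta,$$
because the bracket vanishes.

The same holds for a function $g'$ on $\mathcal V$. Conditional independence and the Cauchy–Schwarz inequality yield
$$q\log\mathrm E[gg']\le\log\mathrm Eg^q+\log\mathrm Eg'^q+4\alpha\delta .$$
By monotone convergence, we may take $g^q=dP'_U/dP_U$ and $g'^q=dP'_V/dP_V$. Applying (F1) to $\log(gg')$ finishes the proof. ∎

### B. Error Created by Forgetting

Let $d_j(t)=\mathrm{KL}(\nu_J\|\rho_J)$ for the block $J=[t-j+1,t]$. With $j_0=m-2L$, define
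$$a_j(t)=d_{j+1}(t)-d_j(t-1),\qquad G(t)=d_m(t-1)-d_{j_0}(t-1).$$
By the chain rule, $a_j(t)$ is the expected divergence between the two predictions of $y_t$, given $x_t$ and the last $j$ transitions. The quantity $G(t)$ is the conditional divergence of the oldest $2L$ stored transitions. The next result shows that the prediction error drops sharply once these transitions are averaged out.

**Proposition 1.** For $t>m$ and $0\le l\le2L$,
$$a_{m-l}(t)\le C\Big(\frac\varepsilon mG(t)+\frac{\varepsilon^2}{m^2}+\kappa\min\{\kappa,\theta^l\}\Big).$$

*Proof.* Split $W=W_t$ into its first $l$ indices $A$ and the rest $J$. Put $\zeta=x_{t-m}$ and $\rho'=\rho^{t-m,\zeta}$. Condition on $(\zeta,\xi_J)$ with $J$ rich, and define
$$\mu=\rho(df\mid\xi_J),\qquad\mu'=\rho'(df\mid\xi_J),\qquad\gamma=\nu(dg_t\mid\zeta,\xi_J).$$
Let $K$ and $K_0$ be the divergences of the conditional $\nu$-law of $\xi_A$ from its conditional laws under $\rho'$ and $\rho$, respectively. The chain rule gives $\mathrm E_\nu K_0\le G(t)$.

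*Comparison of $\gamma$ with $\mu'$.* By (3), the law of $f$ given $\xi_W$ under $\rho'$ is exactly $\Pi_W$. Hence the joint law of $(\xi_A,g_t)$ under $\nu$ has a density with respect to $\rho'$ that depends only on $\xi_A$. Its divergence is $K$.

Let $\gamma_f$ be the law of $\xi_A$ given $g_t=f$, and let $\rho_f$ and $S_f$ refer to $\rho'$. It follows that
$$\nabla\log\frac{d\gamma}{d\mu'}(f)=\mathrm E_{\gamma_f}S_f,\qquad\mathrm E_\gamma\mathrm{KL}(\gamma_f\|\rho_f)\le K .$$
Differentiation is justified because $\gamma$ is a mixture of Gaussian densities with uniformly bounded gradients.

Put $\mathcal I=\mathrm E_\gamma\|\nabla\log(d\gamma/d\mu')\|^2$. Lemma 4 gives
$$\mathcal I\le C\eta K+e,\qquad e=Cm^{-100}+2\,\mathrm E_\nu\big[\|S_{g_t}\|^2\mathbf 1_{A\text{ not thin}}\mid\zeta,\xi_J\big].\tag7$$
By (6), $\|S_{g_t}\|^2\le C(1+\sum_A|y_i-g_t(x_i)|^2)$. Lemmas 2 and 3 thus give $\mathrm E_\nu e\le Cm^{-40}$.

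*Comparison of $K$ with $K_0$.* Put $u(f)=p_{t-m}^f(x_0,\zeta)$. The conditional law of $\xi_A$ under $\rho$ has density $\Pi_W(u)/\mu'(u)$ with respect to that under $\rho'$. By Lemma 1, $u\ge1/B$ and $u$ is $C\sqrt\kappa$-Lipschitz. Using $\log z\le z-1$ and (F2),
$$K\le K_0+\frac{\gamma(u)-\mu'(u)}{\mu'(u)}\le K_0+C\sqrt{\kappa\mathcal I}.$$
The first inequality also shows that $K$, and hence $\mathcal I$, is almost surely finite. Inserting the bound into (7) yields
$$\mathcal I\le C(\eta K_0+\eta^2\kappa+e).\tag8$$

*Comparison of the predictions.* By (3) and Lemma 1, $\log(d\mu'/d\mu)$ is at most $C\theta^l$, and its gradient has norm at most $C\sqrt\kappa$. Combine the first bound with the LSI for $\mu'$ and the second with the LSI for $\mu$. This gives
$$\mathrm{KL}(\gamma\|\mu)\le C\big(\mathcal I+\min\{\kappa,\theta^l\}\big).\tag9$$

Given $\xi_J$, the state $x_t$ is independent of the function and of $\zeta$ in both models. By convexity, the laws of $f(x_t)+w_t$ for $f\sim\gamma$ and $f\sim\mu$ have divergence at most
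$$\tfrac12\kappa\,\mathcal W_2^2(\gamma,\mu)\le C\kappa\,\mathrm{KL}(\gamma\|\mu).$$
Averaging over $\zeta$ can only reduce the divergence. The event that $J$ is not rich contributes
$$\mathrm E_\nu\big[(\ell_{J\cup\{t\}}-\ell_J)\mathbf 1_{J\text{ not rich}}\big]\le Cm^{-40}$$
to $a_{m-l}(t)$, by Lemmas 2 and 3. The claim now follows from (8), (9) and $\kappa\eta=\varepsilon/m$. ∎

### C. Error Removed by Forgetting

Discarding transitions also discards part of the accumulated error. The next proposition quantifies this at two scales.

**Proposition 2.** Let $t>m$.

(a) There is $r\le C\eta$ such that, for $m/4\le j\le m-2L$,
$$d_{j+L}(t)+d_{j+L}(t+L)-2d_j(t)\le(1+r)\big(d_{j+2L}(t+L)-d_j(t)\big)+Cm^{-40}.$$

(b) If $j\ge1$ and $2j+L\le j_0$, then
$$d_j(t-j_0+j)+d_j(t)\le(2-c/m)\,d_{j_0}(t)+Cm^{-40}.$$

*Proof.* (a) Let $J=[t-j+1,t]$, and let $U$ and $V$ be the blocks of $L$ transitions directly before and after it. Let $\nu'$ be $\nu$ conditioned on $J$ being rich and both adjacent intervals being thin.

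Under $\rho$, the blocks $U,V$ are independent given $(f,\xi_J)$. Given $\xi_J$, Lemma 5 therefore applies with $\alpha=C$, $\beta=C\eta$ and $\delta=Cm^{-100}$. Averaging over $\xi_J$ proves (a) for $\nu'$.

For each of the four intervals $F$ that occur in (a),
$$\mathrm{KL}(\nu'_F\|\rho_F)=\mathrm E_{\nu'}\ell_F+\mathrm{KL}(\nu'_F\|\nu_F).$$
The conditioning removes probability $O(m^{-100})$, which also bounds the last term. By Lemma 3, $\mathrm E_{\nu'}\ell_F=\mathrm E_\nu\ell_F+O(m^{-46})$. This proves (a) for $\nu$.

(b) Let $U$ and $V$ be the first and last $j$ transitions in $[t-j_0+1,t]$. Let $P$ be the law obtained from $\rho$ by making them independent given $f$. They are at least $L$ steps apart, so Lemma 1 gives $\log(d\rho_{UV}/dP)\le C\theta^L$. Therefore
$$\mathrm{KL}(\nu_{UV}\|P)\le d_{j_0}(t)+C\theta^L.$$

Now use the norm of $\mathcal H$, in which the law of $f$ satisfies $\mathrm{LSI}(1/2)$. For a unit vector $v$, we have $\|v\|_\infty^2\le k_{\max}$. The score of either block has mean zero and the form (6), with $|b|\le C$ and $\mathrm Ee^{uY}\le e^{u^2mk_{\max}/2}$. By (F1), Lemma 5 applies on the whole space with $\beta=Cm$ and $\delta=0$. This gives $1+r\le2-c/m$. ∎

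### D. Error over an Infinite Horizon

**Theorem 1.** Under Assumption 1, there are $c_0,C>0$, depending only on $n$, $B$ and $k_{\max}$, with the following property. If $m\ge2$ and $D_m^2\log m\le c_0m$, then for every initial state
$$\sup_{t\ge0}\ \mathrm{KL}\big(\nu_{[t,t+m]}\,\|\,\rho_{[t,t+m]}\big)\le C\,\frac{D_m^4\log^2m}{m^2}.$$
Moreover, $\sup_t\mathrm{TV}(\nu_{[t,t+m]},\rho_{[t,t+m]})\le CD_m^2\log m/m$ for all $m\ge2$.

*Proof.* Let $M=\sup_td_{m+1}(t)$, which is finite by Lemma 3. A bar denotes the average over an interval of $T$ consecutive times, all larger than $m$. The estimates below hold for every such interval. Since $0\le d_j\le M$ for $j\le m+1$, shifting time by $u$ changes $\bar d_j$ by at most $|u|M/T$.

*Step 1: prediction errors.* Telescoping gives $\bar G\le\sum_{l=1}^{2L}(\bar a_{m-l}+M/T)$. Also,
$$\sum_{l\ge0}\kappa\min\{\kappa,\theta^l\}\le C\kappa^2\log m\le C\varepsilon/m.\tag{10}$$
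Proposition 1 therefore yields $\bar G\le C\eta\varepsilon\bar G+C\varepsilon/m+2LM/T$. As $\varepsilon$ is small, $\bar G\le C(\varepsilon/m+LM/T)$. A second use of Proposition 1 gives
$$\bar a_j\le C\varepsilon^2/m^2+C\varepsilon M/T\qquad(j_0\le j\le m-L).\tag{11}$$

*Step 2: shorter blocks.* Put $\Delta=\varepsilon^2/m^2+M/T$. Let $b_j$ be the average of $d_{j+L}(t+L)-d_j(t)$, and let $b'_j=\bar d_{j+L}-\bar d_j$. Then $b'_j\le b_j+LM/T$. By (11) on shifted intervals, $b_{j_0}\le CL\Delta$.

Proposition 2(a) reads $b_j\le(1+r)b_{j+L}+rb'_j+Cm^{-40}$. Hence
$$b_j\le(1+C\eta)b_{j+L}+C\eta LM/T+Cm^{-40}.$$
Iterate from $j_0$ in steps of $L$ down to some $j_1$ between $m/4$ and $m/4+L$. There are at most $1/\eta$ steps, so all the $b_j$ and $b'_j$ that occur are at most $CL\Delta$. Summing the $b'_j$ gives
$$\bar d_{j_0}-\bar d_{j_1}\le Cm\Delta .$$

*Step 3: the averaged error.* By Proposition 2(b) with $j=j_1$,
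$$\frac cm\,\bar d_{j_0}\le2(\bar d_{j_0}-\bar d_{j_1})+\frac{mM}T+Cm^{-40}.$$
Thus $\bar d_{j_0}\le C_1(\varepsilon^2+m^2M/T)$, where $C_1$ does not depend on $T$. Fix $T=\lceil4C_1m^2\rceil$. Then $\bar d_{j_0}\le C_1\varepsilon^2+M/4$.

*Step 4: individual times.* Marginalization gives $d_{j_0}(t)\le d_{j_0}(t-1)+a_{j_0}(t)$. If $t\ge m+T$, average over $[t-T+1,t]$. Otherwise use $[m+1,m+T]$ and $d_{j_0}(m)=0$. In both cases, (11) yields
$$d_{j_0}(t)\le\bar d_{j_0}+T\bar a_{j_0}\le C\varepsilon^2+(\tfrac14+C\varepsilon)M .$$
Finally,
$$d_{m+1}(t)=d_{j_0}(t-2L-1)+\sum_{l=0}^{2L}a_{m-l}(t-l).$$
Terms at times up to $m$ vanish. By Proposition 1, (10) and $G\le M$, the sum is at most $C\varepsilon M+C\varepsilon^2$. We obtain $M\le C\varepsilon^2+(\frac14+C\varepsilon)M$. Hence $M\le C\varepsilon^2$ if $c_0$ is small.

*Step 5: general kernels.* Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and put $k_N(x,x')=\sum_{i\le N}e_i(x)e_i(x')$. The bound holds for every $k_N$ with the same $D$ and the same constants. On a finite horizon, the path densities of both models are products of Gaussian predictive densities. These converge pointwise as $N\to\infty$, so the laws converge in total variation. Lower semicontinuity of KL gives the claim for $k$.

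The bound on TV follows from Pinsker's inequality. It is trivial if $D_m^2\log m>c_0m$. ∎

**Remark 1.** In the setting of Example 2, the divergence is $O(m^{-2}\log^{8n+2}m)$ for the squared exponential kernel. It tends to zero for Matérn kernels with $\beta>n$. These bounds are uniform in the mean function, the training data and the initial state.

The order $m^{-2}$ cannot be improved as soon as the unknown function influences the state.

**Theorem 2.** Fix a model with $k(x_0,x_0)>0$ in which the law $p(\cdot\mid x_0,a)$ is not constant in $a$. If $D_m^4=o(m)$, then $\liminf_m m^2d_{m+1}(m+1)>0$.

*Proof.* Let $W=[1,m]$. The pair $(\xi_W,x_{m+1})$ has the same law in both models, and we take expectations under $\rho$. Let $q(x)$ be the covariance of $f_1(x)$ and $f_1(x_0)$ under $\Pi_W$. Put $b=\nabla_a\log p(x_1\mid x_0,f(x_0))$.

By (3) and Gaussian integration by parts, the two predictive means of $y_{m+1}$ differ by $q(x_{m+1})\mathrm E[b\mid\xi_W]$. The exact prediction is a bounded reweighting of a Gaussian with bounded variance. So (F1) gives
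$$d_{m+1}(m+1)\ge c\,\mathrm E\big[q(x_{m+1})^2\,|\mathrm E[b\mid\xi_W]|^2\big].$$

Choose $\delta$ with $D/\sqrt m=o(\delta)$ and $\delta=o(1/D)$. Let $\mathcal E$ be the event that the norm in (4), for $J=W$, is at most $\delta$. Since (4) holds in any dimension, $\Pr(\mathcal E)\to1$. On $\mathcal E$ and for large $m$, the interval $W$ is rich and
$$Q_W(v)\le Bm\|v\|_\lambda^2+\delta\|v\|_m^2 .$$

The posterior covariance satisfies $v(x_0)=\langle v,q\rangle_{\mathcal H}+\sum_Wv(x_i)q(x_i)$. On $\mathcal E$, taking $v=q$ gives $\|q\|_m^2\le C\kappa$ and $\|q\|_\infty\le C\kappa$. Taking a fixed $v$ with $v(x_0)=1$ then gives $Q_W(q)\ge c/m$. As $\delta\kappa=o(1/m)$, it follows that $\|q\|_\lambda^2\ge c/m^2$.

By (2), $b$ is bounded and Lipschitz in $f(x_0)$. Hence its variance given $\xi_W$ is at most $C\kappa$ on $\mathcal E$. The state $x_{m+1}$ is independent of $f$ given $\xi_W$, and has density at least $1/B$ given $(f,x_1,\dots,x_m)$. Therefore
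$$d_{m+1}(m+1)\ge cm^{-2}\,\mathrm E[|b|^2\mathbf 1_{\mathcal E}]-C\kappa^3 .$$
The assumptions give $\mathrm E|b|^2>0$ and $\kappa^3=o(m^{-2})$. ∎

Let $\pi_f$ be the invariant law of the state for fixed $f$. For a measurable cost $\varphi:\mathcal X\to[0,1]$, time averages in the exact model converge to the random value $\pi_f(\varphi)$. A single run of the GP-ASSM instead averages over the posterior.

**Corollary 1.** Let $m\ge2$. Under $\nu$, the average $\frac1T\sum_{t<T}\varphi(x_t)$ converges almost surely to a constant $\varphi_m$, and
$$|\varphi_m-\mathrm E\,\pi_f(\varphi)|\le CD_m^2\log m/m .$$

*Proof.* The memory is a Markov chain, and (5) gives a geometric drift condition for its $2m$-step kernel.

Fix a sublevel set of $N$ and a large radius $R_0$. While all stored outputs lie in the ball of radius $R_0$, the predictive density is bounded below on that ball. On the event that the next $2m$ outputs lie in the ball, the path law thus dominates a multiple of the law with $f=0$.

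By (2), under the latter law an output lies in the ball with probability at least $1/2$, given the adjacent states. So the state after $m$ steps has a restricted law that dominates a multiple of $\lambda$. The memory after $2m$ steps then dominates a fixed nonzero measure.

Every sublevel set is therefore small. The chain is positive Harris recurrent and obeys the law of large numbers [19]. Since $\mathrm E_\rho\varphi(x_t)\to\mathrm E\pi_f(\varphi)$, Theorem 1 bounds the limit. ∎

## IV. Models without Process Noise

We now consider $y_t=f(x_t)$ and $x_{t+1}=h(x_t)+y_t$, on $\mathbb R^n$ or on the torus. The GP-ASSM conditions exactly on its stored transitions, as in [1].

Let $h$ and $k$ be smooth, and let Gram matrices of distinct points be invertible. Assume that at some point $x_*$ the value and gradient of the GP have a nonsingular covariance. These conditions hold for the squared exponential kernel with noisy training data and a smooth feedback.

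The memory $\omega_t=(x_{t-m},y_{t-m},\dots,y_{t-1})$ determines $x_{t-m},\dots,x_t$. Let $\Omega$ be the open set of memories in which these states are distinct. Almost surely $\omega_t\in\Omega$ for all $t\ge m$.

**Theorem 3.** If $m\ge n+1$, the noise-free GP-ASSM almost surely visits each compact subset of $\Omega$ only finitely often. In particular, it has no invariant probability on $\Omega$.

*Proof.* We first construct an open set of memories from which $x_t$ converges with probability at least $1/2$. Constants may now depend on the model and on $m$.

In local coordinates, let $\Delta_t$ be the $n\times n$ matrix of the last $n$ state increments, and put $A_t=\Delta_t\Delta_{t-1}^{-1}$. Let $N_t$ be the squared norm of the minimal interpolant of the stored data. As in Lemma 3, $N_{t+1}\le N_t+|Z_t|^2$.

Let $O$ be the cyclic permutation matrix. Choose $v\in\mathcal H^n$ such that $h+v$ fixes $x_*$ with Jacobian $O/2$. For small $s>0$, consider the orbit of $x_*+s(O/2-I)^{-1}e_1$ under $h+v$. Its increments are $s(O/2)^ie_1+O(s^2)$. Hence there is a nonempty open set $\mathcal O\subset\Omega$ on which
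$$\|A_t-O/2\|<\tfrac1{40},\quad\|\Delta_t\|+|x_t-x_*|<Cs,\quad\|\Delta_t^{-1}\|<C/s,\quad N_t<C,$$
with $C$ independent of $s$.

Start in $\mathcal O$ and call this time zero. With probability at least $1/2$, we have $N_t+|Z_t|^2\le C(1+t)$ for all $t$. On this event, there is at each time a map $F_t$ with $F_t(x_i)=x_{i+1}$ for $t-m\le i\le t$ and with $C^2$-norm at most $C\sqrt{1+t}$ near $x_*$.

As long as $\|A_i-O/2\|\le1/20$ for all $i\le t$, the states stay within $Cs$ of $x_*$, and
$$\|\Delta_t\|\le Cs\,0.55^t,\qquad\|\Delta_t^{-1}\|\le Cs^{-1}0.45^{-t}.$$
Since $m\ge n+1$, Taylor's formula compares both $A_t$ and $A_{t+1}$ with the Jacobian of $F_t$ at $x_t$. It gives
$$\|A_{t+1}-A_t\|\le Cs\sqrt{1+t}\,\big(0.55^2/0.45\big)^t .$$
For small $s$, these bounds sum to less than $1/40$. By induction they hold forever, so $x_t$ converges.

From any memory in $\Omega$, the next $m+1$ outputs have a density that is positive and jointly continuous wherever the resulting states are distinct. By Fatou's lemma, the probability of reaching $\mathcal O$ in $m+1$ steps is positive and lower semicontinuous. It is thus bounded below on each compact $\mathcal K\subset\Omega$.

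By Lévy's zero–one law, infinitely many visits to $\mathcal K$ force $x_t$ to converge. But then consecutive states approach each other, and the memory leaves $\mathcal K$ for good. ∎

## V. Case Study

### A. Phase Oscillator

On the circle $\mathbb R/\mathbb Z$, consider
$$x_{t+1}=x_t+f(x_t)+\sigma w_t \pmod 1,$$
where $f$ is a centered GP with the periodic kernel $\exp(\cos2\pi(x-x'))$. The Fourier coefficients $\hat k_j$ of this kernel are positive and decay faster than exponentially.

For every $\sigma>0$, Assumption 1 holds and
$$D_m\le1+\sum_j\frac{m\hat k_j}{\sigma^2+m\hat k_j}=O(\log m).$$
Theorems 1 and 2 give, for large $m$,
$$\frac c{m^2}\le\sup_t\mathrm{KL}\big(\nu_{[t,t+m]}\|\rho_{[t,t+m]}\big)\le\frac{C\log^6m}{m^2}.$$

For $\sigma=0$, write $f=a+\tilde f$, where the constant Fourier mode $a$ is Gaussian and independent of $\tilde f$. With positive probability, $\|\tilde f'\|_\infty<1$. Then the maps $x\mapsto x+a+\tilde f(x)$ form a smooth family of circle diffeomorphisms whose rotation number is not constant in $a$.

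Herman [20] proved that in a $C^1$ family of $C^3$ circle diffeomorphisms with nonconstant rotation number, this number is irrational on a parameter set of positive Lebesgue measure. So with some probability $p_0>0$, the exact dynamics has no periodic point. On this event, its last $m$ transitions stay in a compact subset of $\Omega$ forever. Exhausting $\Omega$ by compact sets and applying Theorem 3 gives
$$\liminf_{t\to\infty}\mathrm{TV}\big(\nu_{[t,t+m]},\rho_{[t,t+m]}\big)\ge p_0\qquad\text{for every }m\ge2.$$
For this system, the approximation is thus consistent uniformly in time if and only if $\sigma>0$.

### B. Uncertain Linear Gain

Noise alone does not suffice. Consider $x_{t+1}=ax_t+w_t$ on $\mathbb R$ with $a\sim\mathcal N(0,1)$, which corresponds to the linear kernel. Let $m\ge1$.

Start the GP-ASSM with all stored states above a large number $R_0$ and all stored ratios $x_{i+1}/x_i$ above $3$. Let $b_t$ be the minimum of $3$ and the stored ratios. As long as $b_t\ge2$, the regression formulas give
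$$b_{t+1}\ge b_t-(3+2|Z_t|)/x_{t-1},$$
and the state at least doubles in each step. For large $R_0$, the losses sum to less than $1$ with probability at least $1/2$, in which case the state diverges.

The transition densities are positive and continuous. The last argument in the proof of Theorem 3 therefore shows that the memory tends to infinity almost surely from every start. The exact model, however, is tight on the event $|a|<1$. Hence the limit inferior of the total variation error is at least $\Pr(|a|<1)>0.68$ for every $m$.

### C. Discussion

Theorem 1 does not follow from adding up one-step errors. By Theorem 2, a single step can already cost order $m^{-2}$, while the proof removes error only over about $m^2$ steps. Proposition 1 resolves this: almost all newly created error disappears when the oldest stored transitions are averaged out.

The restriction to blocks is necessary. By Corollary 1, the laws of entire trajectories are mutually singular whenever some cost $\pi_f(\varphi)$ has a continuous distribution.

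The constants are not optimized and grow quickly with $B$. The case studies show that neither noise nor mixing can simply be dropped. It remains open whether Theorem 1 extends to bounded kernels on all of $\mathbb R^n$, or to output error models, which mix only after several steps.

## Conclusion

For uniformly mixing Gaussian process dynamics with process noise, a memory of $m$ transitions reproduces the law of the exact model on blocks of length $m+1$ at all times. For the squared exponential kernel, the worst divergence over time is of order $m^{-2}$ up to logarithmic factors. Without process noise, the same approximation degenerates almost surely, and a longer memory need not remove its long-run error.
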